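# EXACT CONDITIONS ON THE WEIGHT FUNCTION FOR WEAK CONVERGENCE OF EMPIRICAL U-PROCESSES

Claude

*Autonomous unpublished manuscript*

Schneemeier proved tightness of truncated empirical U-processes of fixed order, formed from rowwise independent arrays and divided by $q(V_n)$. Here $(V_n)$ is an asymptotically equicontinuous sequence which bounds the variances of the increments, up to an error of the order of the reciprocal sample size. His hypothesis forces $\lambda(x)=q(x)/\sqrt x$ to grow at least like a power of $1/x$. We show that a continuous symmetric weight $q$, increasing on $[0,1/2]$, gives tightness for all such arrays and kernels if and only if $\lambda(x)\log\log(1/x)/\log(1/x)\to\infty$ as $x\downarrow0$. For kernels of order at least two there are three further exact results. For identically distributed rows the condition is $\lambda(x)/\sqrt{\log(1/x)}\to\infty$. If the variance bound has no error term, it is the Chibisov–O'Reilly test for identically distributed rows, and that test together with $\lambda(x)/\log^*(1/x)\to\infty$ for arbitrary rows.

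*AMS subject classification.* Primary 60F17.

*Key words and phrases.* U-process, weight function, triangular array, Chibisov–O'Reilly test, maximal inequality.

**1. Introduction.** Fix $m\in\mathbb N$. For each $n$ let $\xi_{n1},\dots,\xi_{nN}$, $N=N(n)$, be independent random elements of a measurable space $(Z,\mathscr D)$, and let $h\colon Z^m\to\mathbb R$ be measurable. With $E_N$ the set of $m$-tuples of distinct indices from $\{1,\dots,N\}$, put

$$H_n(t):=\operatorname{card}(E_N)^{-1}\sum_{(i_1,\dots,i_m)\in E_N}1\big(h(\xi_{ni_1},\dots,\xi_{ni_m})\le t\big),$$

$$\overline H_n(t):=\mathbb E H_n(t),\qquad U_n(t):=N^{1/2}\big[H_n(t)-\overline H_n(t)\big].$$

A *weight* is a continuous function $q$ on $[0,1]$ which is positive on $(0,1)$, nondecreasing on $[0,1/2]$ and symmetric about $1/2$. We write $\lambda(x):=x^{-1/2}q(x)$.

For the uniform empirical process, $U_n/q(\overline H_n)$ converges weakly to a continuous process vanishing at $0$ and $1$ exactly when

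$$\int_0^{1/2}\exp\big(-c\lambda(x)^2\big)\,\frac{dx}{x}<\infty\quad\text{for all }c>0.\tag{CO}$$

See Chibisov (1964), O'Reilly (1974) and Csörgő, Csörgő, Horváth and Mason (1986). Silverman (1983) gave a sufficient condition for general $m$ in the i.i.d. case; see also Ruymgaart and van Zuijlen (1992).

The variance of $U_n(t)$ can be far smaller than $\overline H_n(t)$. Schneemeier (1993) therefore considered a truncated version of $U_n/q(V_n)$, where $V_n$ is any increasing function controlling the variances of the increments. His main theorem (Theorem 3.4 there) gives tightness for triangular arrays if, for some integer $k\ge2$,

$$\int_0^{1/2}q(x)^{-2k}x^{k-3/2}\,dx<\infty.\tag{1.1}$$

This implies $x^{1/(4k)}\lambda(x)\to\infty$, which leaves a polynomial gap between (1.1) and (CO).

We close this gap. With his other hypotheses unchanged, (1.1) can be replaced by

$$\lambda(x)\,\frac{\log\log(1/x)}{\log(1/x)}\to\infty\quad\text{as }x\downarrow0,\tag{1.2}$$

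and for every weight violating (1.2) the conclusion fails for some array. In particular, (CO) is not sufficient in this setting.

Condition (1.2) is one case of Theorem 3.4 below. That theorem gives the exact class of weights for every $m$, for arbitrary and for identically distributed rows, and for every error term in the variance bound between zero and Schneemeier's. Necessity always refers to a whole class of arrays and kernels; an individual kernel may tolerate more weights.

The general theory of U-processes [Nolan and Pollard (1988), Arcones and Giné (1993), Chen and Kato (2020)] treats i.i.d. samples under entropy and envelope conditions. To our knowledge, the exact classes for $q(V_n)$ have not been determined before. The main step is a local maximal inequality with the optimal additive term (Proposition 3.2).

Section 2 fixes the assumptions and Section 3 states the results. Section 4 constructs the extremal arrays, and Section 5 contains the remaining proofs.

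**2. Basic definitions and admissible weights.** We assume $N(n)\ge\max(m,3)$ and $N(n)\to\infty$. Fix a sequence $\rho=(\rho_N)$ in $[0,1]$. Let $V_n\colon\mathbb R\to[0,1]$ be nondecreasing and right-continuous, and consider the following conditions.

(S$_\rho$) There is $K\ge1$ such that, for all $n$ and all $r<t$,
$$\mathbb E\big[U_n(t)-U_n(r)\big]^2\le K\big[V_n(t)-V_n(r)+\rho_N/N\big].$$

(V) $s$ is a totally bounded pseudometric on $\mathbb R$ with
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\ \sup_{s(r,t)\le\delta}|V_n(t)-V_n(r)|=0.$$

Schneemeier's assumptions are the case $\rho\equiv1$. Like him, we study

$$W_n(t):=\begin{cases}U_n(t)/q(V_n(t)),&N^{-1}\le V_n(t)<1-N^{-1},\\0,&\text{otherwise.}\end{cases}$$

We call $(W_n)$ *tight* if

(A) $\lim_{\delta\downarrow0}\limsup_n\mathbb P^*\big(\sup_{s(r,t)\le\delta}|W_n(t)-W_n(r)|\ge\varepsilon\big)=0$ for all $\varepsilon>0$;

(B) $(W_n(t))_n$ is bounded in probability for each $t$.

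This is equivalent to relative $\mathscr L_b$-sequential compactness [Schneemeier (1993), Theorem 2.1]. A tight sequence converges weakly in $l^\infty(\mathbb R)$ iff its finite-dimensional distributions converge [van der Vaart and Wellner (1996), Theorems 1.5.4 and 1.5.7].

Given $m$ and $\rho$, a weight is *admissible for arbitrary rows* if $(W_n)$ is tight for every choice of sample space, kernel, array, $(V_n)$ and $s$ satisfying (S$_\rho$) and (V). It is *admissible for i.i.d. rows* if this holds whenever, in addition, $\xi_{n1},\dots,\xi_{nN}$ have a common law, which may depend on $n$.

Let $\log^*y$ be the number of applications of $\log_2$ needed to bring $y$ to a value at most $1$. Put

$$\beta_N:=\frac{\log N}{\log\big(e+\rho_N^{-1}\log N\big)}\qquad(\beta_N:=0\text{ if }\rho_N=0),$$

and define $\kappa_N$ as follows.

| $\kappa_N$ | $m=1$ | $m\ge2$ |
|---|---|---|
| arbitrary rows | $1+\beta_N$ | $\log^*N+\beta_N$ |
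| i.i.d. rows | $1$ | $1+(\rho_N\log N)^{1/2}$ |

Finally, $\|f\|:=\sup_t|f(t)|$ and $\operatorname{osc}(f;J):=\sup_{r,t\in J}|f(t)-f(r)|$.

**3. Weak convergence under the exact conditions.** Let $X_{ni}(t)$ be the average of $\mathbb P(h(\xi_{ni_1},\dots,\xi_{ni_m})\le t\mid\xi_{ni})$ over the tuples in $E_N$ which contain $i$. The conditional probabilities are obtained by integrating out the other variables. Thus $X_{n1},\dots,X_{nN}$ are independent random distribution functions with $\sum_i\mathbb EX_{ni}=N\overline H_n$. Put

$$Y_{ni}:=X_{ni}-\mathbb EX_{ni},\qquad L_n:=\sum_{i=1}^NY_{ni},\qquad R_n:=N^{1/2}U_n-mL_n .$$

The first step is a linearization. For i.i.d. samples, bounds of this kind are in Nolan and Pollard (1987) and Sherman (1994).

PROPOSITION 3.1. *We have $\mathbb E(R_n(t)\mid\xi_{ni})=0$ for all $i$ and $t$, and $\mathbb E\|R_n\|^2\le C(m)$.*

In particular, $R_n$ is orthogonal to $L_n$, so (S$_\rho$) implies

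$$\mathbb E\big[L_n(t)-L_n(r)\big]^2\le K\big[N(V_n(t)-V_n(r))+\rho_N\big],\qquad r<t.\tag{3.1}$$

PROPOSITION 3.2. *Assume (3.1). Let $N^{-1}\le x\le1$, and let $J$ be an interval with $\operatorname{osc}(V_n;J)\le x$. Then*
$$\mathbb E\operatorname{osc}(L_n;J)\le C_0\big[(Nx)^{1/2}+\kappa_N\big],$$
*where $C_0$ depends only on $K$. If $V_n=\overline H_n$, then $\kappa_N$ may be replaced by $1$.*

OUTLINE OF THE PROOF. For arbitrary rows, a second-moment estimate of Rademacher–Menshov type loses a logarithmic factor on each cell of a grid. The Hoffmann-Jørgensen inequality squares the resulting tail bound. This allows us to pass to an exponentially finer grid at bounded cost, and $\log^*N$ such steps suffice. For i.i.d. rows we use the adaptive truncation of Ossiander (1987), with the variances of the brackets in place of their second moments.

LEMMA 3.3. *In the situation of Proposition 3.2, let $u$ be at least as large as the bound given there. Then*
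$$\mathbb P\big(\operatorname{osc}(L_n;J)\ge2u\big)\le\exp\Big(-\frac{u^2}{8KNx}\Big)+\exp\Big(-\frac u{14}\Big).$$

We apply this on dyadic ranges of $V_n$, as Giné and Koltchinskii (2006) do for ratio-type empirical processes. This gives the sufficiency part of the main result.

THEOREM 3.4. *Let $m\ge1$ and let $\rho$ be any sequence in $[0,1]$. A weight $q$ is admissible for arbitrary rows, or for i.i.d. rows, iff it satisfies* (CO) *and, with the corresponding $\kappa_N$,*
$$\lambda(1/N)/\kappa_N\to\infty\quad\text{as }N\to\infty.\tag{L}$$

THEOREM 3.5. *Assume* (S$_\rho$), (V), (CO) *and* (L). *Then $(W_n)$ converges weakly iff $\mathbb E(W_n(r)W_n(t))$ converges for all $r,t$. The limit is then centered Gaussian with the limiting covariance.*

For the two extreme choices of $\rho$ the criterion takes the following form.

COROLLARY 3.6. *For $m\ge2$, admissibility is equivalent to the condition in the table, all limits being taken as $x\downarrow0$. The upper left entry also holds for $m=1$.*

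| | $\rho\equiv1$ | $\rho\equiv0$ |
|---|---|---|
| arbitrary rows | $\lambda(x)\log\log(1/x)/\log(1/x)\to\infty$ | (CO) and $\lambda(x)/\log^*(1/x)\to\infty$ |
| i.i.d. rows | $\lambda(x)/\sqrt{\log(1/x)}\to\infty$ | (CO) |

In two further situations (CO) alone is enough.

COROLLARY 3.7. *Let $\xi_{ni}=\xi_i$ be a single i.i.d. sequence. Suppose that* (S$_\rho$) *holds with $\rho\equiv1$ and with $V_n=V$ independent of $n$. Under* (CO), *$(W_n)$ converges weakly to a centered Gaussian process.*

COROLLARY 3.8. *For arbitrary rows, let $V_n=\overline H_n$ satisfy* (V), *and assume* (CO). *Then the untruncated sequence $U_n/q(\overline H_n)$, set equal to $0$ where $\overline H_n\in\{0,1\}$, is tight. Its uniform distance from $W_n$ tends to $0$ in probability.*

REMARK 3.9.

1. Corollary 3.7 of Schneemeier (1993) obtains tightness of $U_n/q(\overline H_n)$ under $\int_0^{1/2}\lambda(x)^{-2k}\,dx/x<\infty$ for some $k$. This is strictly stronger than (CO), as $\lambda(x)=\log\log(1/x)$ shows. For a single i.i.d. sequence, our Corollary 3.8 can also be deduced from the classical theorem by the averaging device of Hoeffding (1963), and we claim no novelty in that case.

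2. Schneemeier's Remark 3.9 treats uniform variables with $h(y,z)=\max(y,z)$ and $V(t)=t^3$. There (1.1) requires a denominator larger than $t^{3/2-3/(4k)}$ near $0$. Our Corollary 3.7 permits one of order $t^{3/2}\log\log(1/t)$.

3. If $\lambda$ is monotone near $0$, the $\log^*$ condition follows from (CO). In general it does not. Choose $x_j\downarrow0$ with $\log^*(1/x_j)\ge j^2$, and let $q(x):=\inf_j j\max(x_j^{1/2},xx_j^{-1/2})$ on $[0,1/2]$. The integral in (CO) is at most $2\sum_j\int_1^\infty e^{-cj^2y}\,dy/y<\infty$, while $\lambda(x_j)\le j$.

**4. Arrays attaining the bounds.** In this section $N(n)=n$ is large, $S_n:=N^{1/2}U_n$, and $F_0$ is the uniform distribution function on $[0,1]$. For $m\ge2$ the linear part of $S_n$ can be prescribed.

LEMMA 4.1. *Let $m\ge2$. For each $n$ let $F_{n1},\dots,F_{nN}$ be independent random distribution functions, each taking finitely many values. There are a sample space, a kernel and an array with $\overline H_n=N^{-1}\sum_i\mathbb EF_{ni}$,*
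$$mL_n=\sum_i(F_{ni}-\mathbb EF_{ni}),\qquad \mathbb E\big[R_n(t)-R_n(r)\big]^2\le3\big[\overline H_n(t)-\overline H_n(r)\big]\quad(r<t).$$
*The rows are i.i.d. if the $F_{ni}$ are rowwise i.i.d.*

Each of the next examples accounts for one term of $\kappa_N$. The first uses the familiar fact that maxima of independent binomial variables attain Bennett's bound; compare Basu and Kuchibhotla (2025).

EXAMPLE 4.2 (arbitrary rows, $m\ge1$). Let $Z=\mathbb R$, $h(z_1,\dots,z_m)=z_1$ and $k=\lfloor N^{1/2}\rfloor$. Form $k$ groups of $k$ observations, and set the remaining observations equal to $0$. An observation in group $j$ equals $2j$ with probability $\rho_N/k$, and $2j+1$ otherwise.

Then $S_n=b_j-\rho_N$ on $[2j,2j+1)$, where the $b_j$ are independent binomial$(k,\rho_N/k)$ variables, and $S_n=0$ elsewhere. So (S$_\rho$) holds with $V_n\equiv1/N$ and $K=4$.

Put $u=\lfloor\beta_N/4\rfloor$, so that $u\le\log N\le k$. If $u\ge1$, then
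$$\mathbb P(b_j=u)\ge(k/u)^u(\rho_N/k)^u(1-1/k)^k\ge\tfrac14(\rho_N/u)^u\ge\tfrac14N^{-1/4}.$$
Since $kN^{-1/4}\to\infty$, we get
$$\mathbb P\big(\|S_n\|\ge\tfrac14\beta_N-2\big)\to1.\tag{4.1}$$

EXAMPLE 4.3 (i.i.d. rows, $m\ge2$). If $\rho_N\log N<1$, let every $F_{ni}$ be the distribution function of the point $0$, so that $S_n=0$. Otherwise put $k=\lfloor N^{1/4}\rfloor$ and $a=(\rho_N/N)^{1/2}$. For large $N$ we have $a(2k+1)\le\rho_N$. With independent random signs $\varepsilon_{ij}$, define
$$F_{ni}(t):=\begin{cases}0,&t<1,\\ a(2j+\varepsilon_{ij}),&j\le t<j+1,\ 1\le j\le k,\\ 1,&t\ge k+1.\end{cases}$$

Apply Lemma 4.1. For $t<k+1$ we have $\mathbb ES_n(t)^2\le Na^2+3\overline H_n(t)\le4\rho_N$, and $S_n(t)=0$ for $t\ge k+1$. So (S$_\rho$) holds with $V_n\equiv1/N$ and $K=16$.

By the de Moivre–Laplace theorem for moderate deviations,
$$\mathbb P\Big(\sum_i\varepsilon_{ij}\ge\tfrac12(N\log N)^{1/2}\Big)=N^{-1/8+o(1)}.$$
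These $k$ events are independent. Hence, in both cases,
$$\mathbb P\big(\|mL_n\|\ge\tfrac12(\rho_N\log N)^{1/2}-1\big)\to1.\tag{4.2}$$

The last example places random bumps on many scales. It is in the spirit of the counterexamples to the central limit theorem in $C[0,1]$ in Dudley (1974) and Hahn (1977).

EXAMPLE 4.4 (arbitrary rows, $m\ge2$, no error term). Define $\Lambda$ by $3^{\Lambda+1}\le N<3^{\Lambda+2}$. There are at most $N$ triadic intervals $I=[j3^{-l},(j+1)3^{-l})\subset[0,1)$ of levels $0\le l\le\Lambda$. Assign one index to each of them, and let $F_{ni}=F_0$ for the unused indices.

Let $\eta_I$ be independent Bernoulli variables with means $|I|$, and call $I$ *active* if $\eta_I=1$. The distribution function belonging to $I$ is uniform on the left third of $I$ if $I$ is active, and uniform on the right third otherwise. Lemma 4.1 gives
$$mL_n=\sum_I(\eta_I-|I|)\varphi_I .$$
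Here $0\le\varphi_I\le1$, and $\varphi_I$ vanishes off $I$, equals $1$ on the middle third and has Lipschitz constant $3/|I|$.

For $0\le r<t\le1$, at most two intervals of each level contribute to the increment. Splitting the sum at $3^{-l}=3(t-r)$, we find
$$\mathbb E\big[mL_n(t)-mL_n(r)\big]^2\le2\sum_{l\ge0}\min\big(3^{-l},\,9\cdot3^l(t-r)^2\big)\le18(t-r).$$
Thus (S$_\rho$) holds for every $\rho$, including $\rho\equiv0$, with $K=18$ and
$$V_n:=(1+F_0+\overline H_n)/N\in[1/N,3/N].$$

Let $d_0=0$, $d_{j+1}=d_j+9^{d_j+1}$ and $k=\max\{j:d_j\le\Lambda\}$. The interval $I_0=[0,1)$ is active. Suppose that $j<k$ and that an active $I_j$ of level at most $d_j$ has been selected, using only the variables of levels at most $d_j$. At each level in $(d_j,d_{j+1}]$, the intervals inside the middle third of $I_j$ have total length at least $3^{-d_j-1}$. The conditional probability that no such interval at any of these levels is active is at most $\exp(-3^{d_j+1})\le\exp(-3^{j+1})$. If there is one, select it as $I_{j+1}$.

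The selection reaches $I_k$ with probability at least $0.9$. On the middle third of $I_k$ we then have $\sum_I\eta_I\varphi_I\ge k+1$, whereas $\sum_I|I|\varphi_I\le3/2$ everywhere.

Finally, $N<3^{d_{k+1}+1}\le d_{k+2}$, $\log^*d_1=3$, and $d_{j+1}\le2^{2^{d_j}}$ for $j\ge1$. So $\log^*N\le3+2(k+1)$, and
$$\mathbb P\big(\|mL_n\|\ge\tfrac12\log^*N-3\big)\ge0.9.\tag{4.3}$$

**5. Proofs.** We often drop the index $n$. The letter $C$ denotes constants depending at most on $m$ and $K$, and $\varepsilon_1,\varepsilon_2,\dots$ are independent random signs, independent of everything else. By right-continuity, suprema over intervals are countable suprema. It is therefore enough to bound their moments uniformly over finite subsets.

We use the following known inequalities.

(T1) [Bonami (1970).] With $\varepsilon_B:=\prod_{i\in B}\varepsilon_i$, we have $\mathbb E(\sum_{|B|=k}c_B\varepsilon_B)^4\le9^k(\sum c_B^2)^2$.

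(T2) [Billingsley (1968), Theorem 12.2.] Let $\Sigma_0=0$ and $0=g_0\le\dots\le g_p$. If $\mathbb E(\Sigma_j-\Sigma_i)^4\le(g_j-g_i)^2$ for all $i<j$, then $\mathbb P(\max_j|\Sigma_j|\ge u)\le Cg_p^2u^{-4}$.

(T3) [The exponential moment bound of Bennett (1962), with Jensen's inequality.] Let each of $\Sigma_1,\dots,\Sigma_M$ be a sum of independent centered variables bounded in modulus by $a$, and have variance at most $w$. Then, for $\theta>0$,
$$\mathbb E\max_j|\Sigma_j|\le\theta^{-1}\big[a\log(2M)+wa^{-1}(e^\theta-1-\theta)\big].$$

(T4) [Hoffmann-Jørgensen; see Ledoux and Talagrand (1991), Proposition 6.7.] A sum $\Sigma$ of independent symmetric random vectors of norm at most $1$ satisfies $\mathbb P(\|\Sigma\|>2u+1)\le4\,\mathbb P(\|\Sigma\|>u)^2$.

(T5) [Klein and Rio (2005), Theorem 1.1.] Let $\Xi$ be the supremum of countably many sums $\sum_if_i(\xi_i)$, where the $\xi_i$ are independent, $|f_i|\le1$ and $\mathbb Ef_i(\xi_i)=0$. If every sum has variance at most $w$, then
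$$\mathbb P(\Xi\ge\mathbb E\Xi+u)\le\exp\big(-u^2/(2w+4\mathbb E\Xi+3u)\big).$$

LEMMA 5.1. *Let $T\subset\mathbb R$ be finite. For each $k$-subset $B$ of $\{1,\dots,N\}$ let $x_B\colon T\to[0,b_B]$ be nondecreasing. Then*
$$\mathbb E\max_{t\in T}\Big|\sum_B\varepsilon_Bx_B(t)\Big|^2\le C(k)\sum_Bb_B^2.$$

PROOF. Adjoin a leftmost point at which all $x_B$ vanish, and put $g:=3^k\sum_Bb_Bx_B$. For $r<t$ we have $3^k\sum_B[x_B(t)-x_B(r)]^2\le g(t)-g(r)$. By (T1), we may apply (T2) with this $g$. Now integrate the tail bound. □

PROOF OF PROPOSITION 3.1. For $|B|=k\le m$, let $X_B(t)$ be the average of $\mathbb P(h(\xi_{i_1},\dots,\xi_{i_m})\le t\mid\xi_i,\,i\in B)$ over the tuples containing $B$. These tuples form a fraction $\binom mk/\binom Nk$ of $E_N$.

Let $(\xi_i')$ be an independent copy of the row. For $A\subset B$, obtain $X_B^A$ from $X_B$ by substituting $\xi_i'$ for $\xi_i$, $i\in A$. Put $\Delta_B:=\sum_{A\subset B}(-1)^{|A|}X_B^A$. The Hoeffding decomposition reads
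$$N^{1/2}U_n=\sum_{k=1}^mN\binom mk\binom Nk^{-1}\sum_{|B|=k}\mathbb E(\Delta_B\mid\xi_1,\dots,\xi_N).$$
The term $k=1$ is $mL_n$. The other terms have conditional mean zero given any single $\xi_i$.

Exchanging $\xi_i$ and $\xi_i'$ changes the sign of $\Delta_B$ if $i\in B$, and leaves it unchanged otherwise. So $\sum_{|B|=k}\Delta_B$ has the same law as $\sum_{|B|=k}\varepsilon_B\Delta_B$. Each $\Delta_B$ is a signed sum of $2^k$ distribution functions. By Jensen's inequality and a conditional application of Lemma 5.1, the squared norm of the $k$th term has mean at most $CN^2/\binom Nk$. This is bounded for $2\le k\le m$. □

PROOF OF PROPOSITION 3.2. There are five parts.

*Part 1: discretization.* Let $T\subset J$ be finite. Classify its points by the value of $\lfloor N\overline H_n\rfloor$. If $t^-$ and $t^+$ are the extreme points of the class of $t$, then monotonicity of $\sum_iX_i$ gives
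$$L(t^-)-1\le L(t)\le L(t^+)+1.$$
Since $\kappa_N\ge1$, we may keep only these extreme points and assume $\operatorname{card}T\le2N+2$.

Put $t_0:=\min T$, $\sigma^2:=Nx\in[1,N]$ and $v(t):=[V_n(t)-V_n(t_0)]/x\in[0,1]$. We must bound $\mathbb E\max_T|L(t)-L(t_0)|$, knowing that
$$\mathbb E[L(t)-L(r)]^2\le K\big(\sigma^2|v(t)-v(r)|+\rho_N\big),\qquad|Y_i(t)-Y_i(r)|\le1.\tag{5.1}$$

*Part 2: arbitrary rows.* Let $\bar\rho:=\max(\rho_N,1/N)$, and let $\Lambda\ge0$ be the least integer with $\sigma^22^{-\Lambda}\le\bar\rho$. Then $2^\Lambda\le2\sigma^2/\bar\rho\le2N^2$.

Partition $T$ into cells of level $l$ according to the value of $\lfloor2^{l-1}v(t)\rfloor$. The partitions are nested, and there are at most $2^l$ cells of level $l$. Let $\pi_lt$ be the smallest point in the cell of $t$, so that $\pi_0t=t_0$. By (5.1), points $r,t$ in one cell of level $l\le\Lambda$ satisfy
$$\mathbb E[L(t)-L(r)]^2\le4K\sigma^22^{-l}.\tag{5.2}$$
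Apply (T3) with $a=1$, $w=4K\bar\rho$ and $e^\theta=e+\bar\rho^{-1}\log N$. This gives
$$\mathbb E\max_T|L(t)-L(\pi_\Lambda t)|\le\frac{C\log N}{\log(e+\bar\rho^{-1}\log N)}\le C(1+\beta_N).\tag{5.3}$$

For the remaining increments we may, at the cost of a factor $2$, replace $L$ by $\tilde L:=\sum_i\varepsilon_iY_i$. This process also satisfies (5.2). Let $0\le l<l'\le\Lambda$, and for a cell $I$ of level $l$ put
$$\Xi_I:=\max_{t\in I}|\tilde L(\pi_{l'}t)-\tilde L(\pi_lt)|.$$
For $k>l$, the cell $I$ contains at most $2^{k-l}$ cells of level $k$. Telescoping, and bounding a maximum of squares by their sum, we obtain
$$(\mathbb E\Xi_I^2)^{1/2}\le\sum_{k=l+1}^{l'}\big(2^{k-l}\cdot4K\sigma^22^{1-k}\big)^{1/2}\le(8K)^{1/2}\sigma l'2^{-l/2}=:z.$$
By (T4) and Chebyshev's inequality, $\mathbb P(\max_I\Xi_I>2u+1)\le4\cdot2^lz^4u^{-4}$. Integration yields
$$\mathbb E\max_T|\tilde L(\pi_{l'}t)-\tilde L(\pi_lt)|\le1+C\sigma l'2^{-l/4}.\tag{5.4}$$

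Define integers by $l_0=0$, $l_1=64$ and $l_{j+1}=2^{l_j/8}$ for $j\ge1$. Use (5.4) with $l=l_j$ and $l'=\min(l_{j+1},\Lambda)$, for all $j$ with $l_j<\Lambda$. The series
$$\sum_{j\ge0}l_{j+1}2^{-l_j/4}=64+\sum_{j\ge1}2^{-l_j/8}$$
converges. For $j\ge1$ we have $l_{j+1}/16\ge2^{l_j/16}$, and hence $\log^*(l_j/16)\ge j$. As $\Lambda/16\le N$, at most $1+\log^*N$ values of $j$ occur. Therefore
$$\mathbb E\max_T|L(\pi_\Lambda t)-L(t_0)|\le C(\sigma+\log^*N).$$
With (5.3), this proves the assertion for arbitrary rows and $m\ge2$.

*Part 3: i.i.d. rows.* Now the $X_i$ are copies of one process $X$ with mean $\overline H_n$. Write $Y:=X-\overline H_n$. For a functional $f$ of $X$ let $\mathbb Gf:=\sum_i[f(X_i)-\mathbb Ef(X_i)]$.

We use new partitions. Put $M_j:=2^{2^j-1}$ and
$$\psi(t):=\frac14\Big[v(t)+\overline H_n(t)+\frac{\operatorname{card}\{r\in T:r\le t\}}{\operatorname{card}T}\Big].$$
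The cells of level $j$ are determined by the value of $\lfloor M_j\psi\rfloor$. The partitions are nested, and there are at most $M_j$ cells of level $j$. Again $\pi_jt$ is the smallest point in the cell of $t$. Let $p$ be the first index with $M_p\ge4\operatorname{card}T$. Then $\pi_0t=t_0$, $\pi_pt=t$ and $2^p\le C\log N$.

Set
$$\sigma_j^2:=\sigma^2/M_j+\rho_N,\qquad a_j:=8\sigma_j2^{-j/2}.$$
Since $\sigma\ge1$ and $2^j\le M_j$, we have $a_j\ge8/M_j$. Let $D_j(t)\ge0$ be the increment of $X$ between the extreme points of the level $j$ cell of $t$. On this cell, both $v$ and $\overline H_n$ vary by at most $4/M_j$. So for $r,r'$ in the cell,
$$N\,\mathbb E[Y(r)-Y(r')]^2\le4K\sigma_j^2,\qquad\mathbb ED_j(t)\le a_j/2.\tag{5.5}$$

Let $\tau(t)$ be the first $j\le p$ with $D_j(t)>a_j$, and $\tau(t)=\infty$ if there is none. Since $D_0\le1<a_0$, we have $\tau\ge1$. Thus
$$Y(t)-Y(t_0)=\sum_{j=1}^p\big[f_j(t)+e_j(t)\big],$$
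where
$$f_j(t):=[Y(\pi_jt)-Y(\pi_{j-1}t)]\,1(\tau(t)\ge j),\qquad e_j(t):=[Y(t)-Y(\pi_jt)]\,1(\tau(t)=j).$$
Put also $g_j(t):=D_j(t)1(\tau(t)=j)$. Both $f_j(t)$ and $g_j(t)$ depend on $t$ only through its cell of level $j$.

An increment of $Y$ within a cell of level $j$ has modulus at most $\max(D_j,\mathbb ED_j)$. Hence
$$|f_j|\le a_{j-1},\qquad N\mathbb Ef_j^2\le4K\sigma_{j-1}^2 .$$
On $\{\tau=j\}$ we have $2\mathbb ED_j\le a_j<D_j\le D_{j-1}\le a_{j-1}$. It follows that $|e_j|\le g_j\le a_{j-1}$ and $g_j\le2|D_j-\mathbb ED_j|$. By (5.5),
$$N\mathbb Eg_j^2\le16K\sigma_j^2,\qquad N\mathbb Eg_j\le16K\sigma_j^2/a_j=2K\sigma_j2^{j/2}.$$
Moreover, $|\mathbb Ge_j|\le|\mathbb Gg_j|+2N\mathbb Eg_j$.

Apply (T3) to the $\mathbb Gf_j(t)$ and to the $\mathbb Gg_j(t)$, with $\theta=1$ and $a=2a_{j-1}$. Since $\log(2M_j)\le2^j$ and $\sigma_j\le\sigma_{j-1}$, both expected maxima are at most $C\sigma_{j-1}2^{j/2}$. Therefore
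$$\mathbb E\max_T|L(t)-L(t_0)|\le C\sum_{j=0}^p\sigma_j2^{j/2}\le C\big[\sigma+(\rho_N\log N)^{1/2}\big].$$

*Part 4: $m=1$.* Let $T_0=\{t_0<t_1<\dots<t_d\}\subset T$. Put $x_i(t):=1(t_0<h(\xi_i)\le t)$, let $x_i'$ be an independent copy, and let $\chi_i$ indicate that $x_i$ and $x_i'$ differ somewhere on $T_0$. Symmetrization and Lemma 5.1, with $k=1$ and $b_i=\chi_i$, give
$$\mathbb E\max_{T_0}|L(t)-L(t_0)|\le\mathbb E\max_{T_0}\Big|\sum_i\varepsilon_i\chi_i[x_i(t)-x_i'(t)]\Big|\le C\Big(\sum_i\mathbb E\chi_i\Big)^{1/2}.\tag{5.6}$$

For arbitrary rows take $T_0=\pi_\Lambda T$ from Part 2, so that $d\le2\sigma^2/\bar\rho$. The variable $\chi_i$ is at most the sum of the squared successive increments of $x_i-x_i'$. Hence
$$\sum_i\mathbb E\chi_i\le2\sum_{j=1}^d\mathbb E[L(t_j)-L(t_{j-1})]^2\le2K(\sigma^2+d\rho_N)\le6K\sigma^2.$$
Now (5.3) and (5.6) give the assertion.

For i.i.d. rows take $T_0=T$ and put $\eta:=2K\sigma^2/N$. By (5.6) it suffices to show $\mathbb E\chi_1\le5\eta$, so we may assume $\eta<2/9$. By (5.1), every probability $P=\mathbb P(r<h(\xi_1)\le t)$ with $r,t\in T$ satisfies $P(1-P)\le\eta$. It therefore lies outside $[1/3,2/3]$.

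If $\mathbb P(t_0<h(\xi_1)\le t_d)<1/3$, this probability is at most $3\eta/2$. Otherwise the cumulative probabilities jump over $[1/3,2/3]$ on some interval $(t_{j-1},t_j]$. That interval has probability above $1/3$, hence above $2/3$, hence at least $1-3\eta/2$. In either case, $x_1$ agrees on $T$ with a fixed function with probability at least $1-3\eta/2$. So $\mathbb E\chi_1\le3\eta$.

*Part 5: $V_n=\overline H_n$.* Put $b_i:=X_i(\max T)-X_i(t_0)\in[0,1]$. Then $\sum_i\mathbb Eb_i^2\le\sum_i\mathbb Eb_i\le Nx$. Symmetrization and Lemma 5.1, applied to the functions $X_i-X_i(t_0)$, give the bound $C(Nx)^{1/2}$. □

PROOF OF LEMMA 3.3. Apply (T5) to $\Xi=\sup_{r,t\in J}[L(t)-L(r)]$, with $w=2KNx$. Since $\mathbb E\Xi\le u$, the probability is at most $\exp(-u^2/(4KNx+7u))$. This implies the stated bound. □

PROOF OF THEOREM 3.4. Monotonicity of $q$ gives
$$\tfrac12\lambda(x/2)^2\le\lambda(y)^2\le2\lambda(x)^2\qquad\text{for }x/2\le y\le x\le1/2.\tag{5.7}$$
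Consequently,
$$\exp\big(-2c\lambda(x)^2\big)\le2\int_{x/2}^x\exp\big(-c\lambda(y)^2\big)\,\frac{dy}y.\tag{5.8}$$
In particular, (CO) implies that $\lambda_*(\gamma):=\inf_{0<x\le\gamma}\lambda(x)$ tends to $\infty$ as $\gamma\downarrow0$.

*Sufficiency.* We shall use (S$_\rho$) only through (3.1). The first claim is that, for every $\varepsilon>0$,
$$\lim_{\gamma\downarrow0}\limsup_{n}\mathbb P\big(\sup\{|W_n(t)|:\min(V_n(t),1-V_n(t))\le\gamma\}>\varepsilon\big)=0.\tag{5.9}$$

Let $\gamma\le1/4$. For the integers $k\ge0$ with $x_k:=2^k/N\le\gamma$, put
$$J_k:=\{V_n\le2x_k\},\qquad Q_k:=N^{1/2}q(x_k)=2^{k/2}\lambda(x_k).$$
Each nonempty $J_k$ is an interval unbounded to the left, and $L(-\infty)=0$. So, if $x_k\le V_n(t)<2x_k$, then
$$|W_n(t)|\le m\operatorname{osc}(L;J_k)/Q_k+\|R\|/\lambda(1/N).$$

We have $Q_k\ge2^{k/2}\lambda_*(\gamma)$ and $Q_k\ge\lambda(1/N)$. By (L), for small $\gamma$ and large $n$,
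$$C_0\big[2^{(k+1)/2}+\kappa_N\big]\le\varepsilon Q_k\quad\text{for all these }k.$$
Apply Lemma 3.3 with $x=2x_k$ and $u=\varepsilon Q_k$, and sum over $k$ using (5.8). This gives
$$\begin{aligned}\mathbb P\Big(\sup_{V_n(t)\le\gamma}|W_n(t)|>(2m+1)\varepsilon\Big)\le{}&\mathbb P\big(\|R\|>\varepsilon\lambda(1/N)\big)+2\int_0^\gamma\exp\Big(-\frac{\varepsilon^2\lambda(y)^2}{32K}\Big)\frac{dy}y\\&+\sum_{k\ge0}\exp\Big(-\frac{\varepsilon2^{k/2}\lambda_*(\gamma)}{14}\Big).\end{aligned}$$
The first term vanishes as $n\to\infty$, by Proposition 3.1. The other two vanish as $\gamma\downarrow0$. The same argument applies to the intervals $\{V_n\ge1-2x_k\}$, because $L(+\infty)=0$. This proves (5.9).

Next, two points with $|V_n(t)-V_n(r)|\le\delta$ lie in a common interval $\{j\delta\le V_n\le(j+2)\delta\}$, where $0\le j\le1/\delta$. Since $\kappa_N=O(\log N)$, Lemma 3.3 applies to these intervals with $x=2\delta$ and $u=\varepsilon N^{1/2}$, for small $\delta$ and large $n$. Together with Proposition 3.1 it yields
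$$\limsup_n\mathbb P^*\Big(\sup_{|V_n(t)-V_n(r)|\le\delta}|U_n(t)-U_n(r)|>(2m+1)\varepsilon\Big)\le(1+\delta^{-1})e^{-\varepsilon^2/(16K\delta)}.\tag{5.10}$$
The right-hand side tends to $0$ with $\delta$. Propositions 3.1 and 3.2, the latter with $J=\mathbb R$ and $x=1$, also give $\sup_n\mathbb E\|U_n\|<\infty$.

Now let $\delta\le\gamma/2$, $N>2/\gamma$ and $|V_n(t)-V_n(r)|\le\delta$. Either both points belong to the set in (5.9), or both values of $V_n$ lie in $[\gamma/2,1-\gamma/2]$. In the second case,
$$|W_n(t)-W_n(r)|\le\frac{|U_n(t)-U_n(r)|}{q(\gamma/2)}+\|U_n\|\,\Big|\frac1{q(V_n(t))}-\frac1{q(V_n(r))}\Big|,$$
and $1/q$ is uniformly continuous on $[\gamma/2,1-\gamma/2]$. Let $n\to\infty$, then $\delta\downarrow0$, then $\gamma\downarrow0$. By (5.9), (5.10) and (V), condition (A) follows.

For (B), let $y:=\min(V_n(t),1-V_n(t))$. We may assume $y\ge1/N$, since otherwise $W_n(t)=0$. Sending one endpoint in (3.1) to $-\infty$ or $+\infty$ gives $\mathbb EL(t)^2\le2KNy$. Hence
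$$\mathbb EW_n(t)^2\le C/\lambda(y)^2\le C/\lambda_*(1/2)^2<\infty.\tag{5.11}$$

*Necessity of* (CO). The argument is classical. Take uniform observations on $[0,1]$, $h(z_1,\dots,z_m)=z_1$, $V_n=F_0$ and $s(r,t)=|F_0(t)-F_0(r)|$. The rows are i.i.d., and (S$_\rho$) holds for every $\rho$.

We have $W_n(0)=0$. On $(0,1)$, the finite-dimensional distributions of $W_n$ converge to those of $[\Gamma(t)-t\Gamma(1)]/q(t)$, where $\Gamma$ is a Brownian motion. So (A) implies that this ratio tends to $0$ almost surely as $t\downarrow0$. Its variance then tends to $0$, that is, $\lambda(t)\to\infty$. Hence also $\Gamma(t)/q(t)\to0$ almost surely.

The independent standard normal variables $\zeta_k:=2^{(k+1)/2}[\Gamma(2^{-k})-\Gamma(2^{-k-1})]$ therefore satisfy $\zeta_k/\lambda(2^{-k})\to0$ almost surely. The Borel–Cantelli lemma gives $\sum_k\exp(-c\lambda(2^{-k})^2)<\infty$ for all $c>0$. Now (CO) follows from the left inequality in (5.7).

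*Necessity of* (L). We already know that $\lambda(1/N)\to\infty$. This settles the case $m=1$ with i.i.d. rows.

In Examples 4.2–4.4 we have $1/N\le V_n\le b/N$, with $b=1$ in the first two and $b=3$ in the third. So (V) holds with $s\equiv0$. Since $W_n(t)=0$ for $t<0$, condition (A) then forces $\|W_n\|\to0$ in probability. Consequently
$$\frac{\|S_n\|}{N^{1/2}q(b/N)}\to0\quad\text{in probability}.$$
By Proposition 3.1, the same holds with $mL_n$ in place of $S_n$.

For i.i.d. rows and $m\ge2$, (4.2) now gives $(\rho_N\log N)^{1/2}/\lambda(1/N)\to0$. For arbitrary rows, (4.1) gives $\beta_N/\lambda(1/N)\to0$. If moreover $m\ge2$, then (4.3) gives $\log^*N/[N^{1/2}q(3/N)]\to0$. Replacing $N$ by $3N$ yields $\log^*N/\lambda(1/N)\to0$. Thus (L) holds in every case. □

PROOF OF THEOREM 3.5. By Theorem 3.4, only the finite-dimensional distributions matter. By Proposition 3.1, a fixed linear combination of values of $W_n$ is a sum of independent centered variables bounded by $O(1/\lambda(1/N))=o(1)$, plus a term tending to $0$ in $L_2$. By Lindeberg's theorem, a finite-dimensional marginal converges to the corresponding centered normal law along any subsequence on which its covariance matrix converges. These matrices are bounded by (5.11), so both implications follow. □

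PROOF OF COROLLARY 3.6. If $\rho\equiv1$, then $\beta_N\sim\log N/\log\log N$, which dominates $\log^*N$. If $\rho\equiv0$, then $\beta_N=0$. By (5.7), the limits along $x=1/N$ are equivalent to the limits as $x\downarrow0$. Both conditions in the left column imply (CO), and (CO) implies $\lambda(x)\to\infty$. □

PROOF OF COROLLARY 3.7. Here $X_{n1}=X_1$ does not depend on $n$. Divide (3.1) by $N$ and let $n\to\infty$. This gives $\operatorname{Var}[X_1(t)-X_1(r)]\le K[V(t)-V(r)]$, so (3.1) holds with $\rho\equiv0$. Condition (V) holds with $s(r,t)=|V(t)-V(r)|$.

The proofs of sufficiency and of Theorem 3.5 therefore apply with $\kappa_N=1$. The covariances of $W_n$ converge, because $\mathbb E(U_n(r)U_n(t))\to m^2\operatorname{Cov}(X_1(r),X_1(t))$. □

PROOF OF COROLLARY 3.8. The increments of $X_i$ lie in $[0,1]$, so $\mathbb E[L(t)-L(r)]^2\le N[\overline H_n(t)-\overline H_n(r)]$ for $r<t$. Thus (3.1) holds. By the last assertion of Proposition 3.2, the proof of sufficiency applies with $\kappa_N=1$, and $(W_n)$ is tight.

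For $k\ge0$, consider the set where $2^{-k-1}<N\overline H_n\le2^{-k}$. By monotonicity of $H_n$, the supremum of $N^{1/2}|U_n|$ over this set has mean at most $2^{1-k}$. On the same set, $N^{1/2}q(\overline H_n)\ge2^{-(k+1)/2}\lambda_*(1/N)$. Summing over $k$, we get
$$\mathbb E\sup\big\{|U_n(t)|/q(\overline H_n(t)):0<\overline H_n(t)\le1/N\big\}\le C/\lambda_*(1/N)\to0.$$
The upper end is handled in the same way with $1-H_n$. □

PROOF OF LEMMA 4.1. Let $\mathscr X$ be the countable set of all values of all $F_{ni}$. Put $Z:=\mathscr X\times[0,1)$ and $\xi_{ni}:=(F_{ni},\vartheta_i)$, where the $\vartheta_i$ are independent, uniform, and independent of the $F_{ni}$.

Write $\langle y\rangle$ for the fractional part of $y$, and $F^{\leftarrow}$ for the quantile function of $F$, with $F^{\leftarrow}(0):=0$. Define
$$h\big((F_1,y_1),\dots,(F_m,y_m)\big):=F_1^{\leftarrow}(\langle y_1+y_2\rangle).$$
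Then $\overline H_n=N^{-1}\sum_i\mathbb EF_{ni}$, and almost surely
$$S_n(t)=\sum_i\big[F_{ni}(t)-\mathbb EF_{ni}(t)\big]+\frac1{N-1}\sum_{i\ne j}\big[1(\langle\vartheta_i+\vartheta_j\rangle\le F_{ni}(t))-F_{ni}(t)\big].$$

Given all $F_{ni}$ and any single $\vartheta_l$, each $\langle\vartheta_i+\vartheta_j\rangle$ is uniform. So the second sum has conditional mean zero given any single observation. By Proposition 3.1, $mL_n(t)=\sum_l\mathbb E(S_n(t)\mid\xi_{nl})$. The two terms in the display are therefore $mL_n$ and $R_n$.

The variables $\langle\vartheta_i+\vartheta_j\rangle$, $i<j$, are pairwise independent. Condition on the $F_{ni}$ and group the term $(i,j)$ with $(j,i)$. We obtain
$$\mathbb E[R_n(t)-R_n(r)]^2\le\frac2{(N-1)^2}\sum_{i\ne j}\mathbb E[F_{ni}(t)-F_{ni}(r)]=\frac{2N}{N-1}\big[\overline H_n(t)-\overline H_n(r)\big].$$
Since $N\ge3$, the factor is at most $3$. □
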